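# A Short Proof of the Convergence Rate of the Doubly Sparse Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutateladze and Seregina [2021] estimate a large covariance matrix by extracting $s$-sparse eigenvectors with the truncated power method and thresholding what remains. Their main theorem gives the spectral norm rate $m\sqrt{s\log p/n}$, where $m$ is the row sparsity of the remainder. Its proof rests on the recovery theorem of Yuan and Zhang and on the theory of adaptive thresholding. We replace both by two elementary inequalities. The first controls a whole truncated power step by evaluating one inner product in two ways. The second bounds the final estimator entry by entry, whatever low-rank part was removed. No eigenvalue or eigenvector perturbation theorem is needed. The argument covers any fixed number of spikes, and it shows that a smaller threshold gives the rate $(m+\sqrt s)\sqrt{\log p/n}$.

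*JEL Classification:* C13, C38

*Keywords:* Truncated power method, Thresholding, Spiked covariance, Sparse principal components

## 1 Introduction

When variables are about as numerous as observations and the spikes are bounded, sample eigenvectors are inconsistent, and structure such as sparsity is needed to repair them (Johnstone and Lu [2009]). Kutateladze and Seregina [2021], henceforth KS, build a covariance estimator on this idea. They fit a low-rank matrix with sparse eigenvectors, threshold the residual, and add the two pieces. Their Theorem 3 states that the result satisfies

$$\|\widehat S-\Sigma\|=O_{\mathbb P}\Big(m\sqrt{\tfrac{s\log p}{n}}\Big). \tag{1}$$

Most of the work behind (1) is done in results that KS cite. This paper proves (1) from first principles. The entire proof is in Appendices A.1–A.4. Its tools are the Cauchy–Schwarz inequality, a geometric series, and the bounds on the spectral norm by the Frobenius norm and by row sums. It also includes the case of several spikes, which KS state but prove only for one, and it requires no separate assumption on the estimated eigenvalues.

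Section 2 compares the argument with earlier ones. Section 3 gives the model, the estimator and the results. It also records the hypotheses that the proof in KS uses implicitly, and shows by example that (1) can fail without them. Section 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A vector is $k$-sparse if it has at most $k$ nonzero entries. The vector $y_J$ agrees with $y$ on $J$ and vanishes elsewhere. For unit vectors, $\angle(x,u)=\arccos|x'u|$. The truncation level is an integer $k$ with $s\le k\le p$, denoted $\hat s$ in KS. We set

$$\kappa=\sqrt{s/k},\qquad \epsilon=\sqrt{\log p/n},\qquad \omega=\sqrt{s\log p/n}.$$

For symmetric $W$, let $\rho(W)$ be the largest spectral norm of a principal submatrix of order at most $2k+s$. This is a norm, and $\|W\|_{\max}\le\rho(W)\le\|W\|_F$.

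## 2 Background & Related Literature

### 2.1 Truncated Power Iteration

KS take their eigenvector bound from Theorem 4 of Yuan and Zhang [2013]. That proof compares each iterate with the leading eigenvector of a principal submatrix of the noisy matrix, and the submatrix changes at every step. It combines Weyl's inequality, an eigenvector perturbation lemma, a lemma on the gain from multiplication and a lemma on the loss from truncation.

Later analyses do not, as stated, replace it in (1). Liu and Aravkin [2021] have separate lemmas for multiplication, noise and truncation, and their bound contains a truncation term that does not vanish with the noise. Wang et al. [2023] allow more general projections but need a large eigengap. Kumar et al. [2026] use fresh samples at each step. Hajłasz et al. [2026] balance gain against loss for a fixed matrix with a compressible leading eigenvector. In the notation of Section 3, their oversampling factor $k/s$ is $10\ell_1^2/(\theta^2(\ell_1-\ell_2)^2)$, which has the same form as our condition (3).

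We do not separate the gain from the loss, and we never introduce an eigenvector of a noisy matrix. Instead we test the untruncated vector against the component of the true eigenvector that is orthogonal to the *next* iterate. Multiplication, noise, truncation and normalization are then handled by a single inequality.

Several ingredients are borrowed. The count comparing missed coordinates with wrongly selected ones appears in Yuan and Zhang [2013] and Jain et al. [2014]. Pairing the discarded coordinates with a sparse direction is the idea behind the relative concavity of Liu and Barber [2018]. Measuring progress by a tangent is classical, and Hardt and Price [2014] do so in the presence of noise.

### 2.2 Thresholding the Remainder

Thresholding after the removal of principal components is the approach of Fan et al. [2013]. KS bound the residual in max norm, appeal to Cai and Liu [2011] and Rothman et al. [2009], and then bound the low-rank error a second time in spectral norm.

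We apply the usual keep-or-drop argument (Bickel and Levina [2008], Rigollet and Tsybakov [2012]) directly to the final estimator. On a retained entry, the low-rank fit is subtracted and added back, so its error cancels. As a result, the threshold only has to dominate the sampling noise, and the low-rank error is paid for once.

## 3 Model

Let $S=X'X/n$ be the sample covariance of $n$ mean-zero observations with covariance $\Sigma$, and let $E=S-\Sigma$. Following equations (3)–(4) of KS, split the eigendecomposition of $\Sigma$ as

$$\Sigma=\Sigma_s+\Sigma_e,\qquad \Sigma_s=\sum_{j\le r}\ell_ju_ju_j',\qquad \Sigma_e=\sum_{j>r}\ell_ju_ju_j', \tag{2}$$

where $\ell_1\ge\dots\ge\ell_p\ge0$. For fixed $q\in[0,1)$, put $m=\max_i\sum_j|\{\Sigma_e\}_{ij}|^q$, with $0^0=0$. The rate (1) refers to $q=0$.

**Assumption 1** (Low-rank plus sparse). *The rank $r$ is fixed, $\ell_1=O(1)$, and $u_1,\dots,u_r$ are $s$-sparse. The diagonal entries of $\Sigma_e$ are at least a constant $c_0>0$.*

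*Remark.* The lower bound on the variances is the usual requirement for thresholding correlations. It enters KS through their appeal to adaptive thresholding.

**Assumption 2** (Sampling error). *As $n,p\to\infty$, we have $\omega\to0$, $\|E\|_{\max}=O_{\mathbb P}(\epsilon)$ and $\rho(E)=O_{\mathbb P}(\omega)$.*

*Remark.* Without $\omega\to0$, the bound (1) does not tend to zero. The max norm bound is a hypothesis of Theorem 2 in KS. The bound on submatrices is the input to their Corollary 1.2, which their proof of (1) invokes. They obtain it from Gaussian $E$ and $k=O(s)$. Appendix A.5 checks both bounds in that case and for sub-Gaussian data.

**Assumption 3** (Initialization and eigengap). *For each $j\le r$ there are a constant $\theta_j\in(0,1)$ and a $k$-sparse unit starting vector $x_j^{(0)}$, possibly data-dependent, with $|u_j'x_j^{(0)}|\ge\theta_j$. Moreover,*

$$g_j:=\theta_j(\ell_j-\ell_{j+1})-\kappa\,\ell_{j+1}\quad\text{is bounded below by a positive constant.} \tag{3}$$

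*Remark.* KS ask for a large eigengap, and take from Yuan and Zhang [2013] a contraction factor smaller than one. Condition (3) is weaker than the latter requirement. With $\theta=\theta_1$, that factor is

$$\mu=\Big[(1+2\kappa+2\kappa^2)\big(1-\tfrac12\theta(1+\theta)(1-\bar\gamma^2)\big)\Big]^{1/2},$$

where $\bar\gamma$ lies between $\gamma=\ell_2/\ell_1$ and $1$. The second factor in the brackets is at least $1-\theta+\theta\gamma^2\ge(1-\theta+\theta\gamma)^2$. Therefore

$$\mu\ge(1+\kappa)(1-\theta+\theta\gamma)\ge1-\theta(1-\gamma)+\kappa\gamma=1-g_1/\ell_1,$$

so $g_1\ge(1-\mu)\ell_1$. The preprint version of their theorem instead requires a positive margin $\mu_1$, which is at most $\theta(1-\gamma)-\kappa$, so that $g_1\ge\mu_1\ell_1$.

### 3.1 Estimator

For a symmetric matrix $A$, the truncated power method iterates

$$x_{t+1}=y_F/\|y_F\|,\qquad y=Ax_t, \tag{4}$$

where $F$ indexes the $k$ entries of $y$ that are largest in absolute value. Ties are broken arbitrarily.

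Set $S_1=S$. For $j=1,\dots,r$, run (4) on $S_j$ from $x_j^{(0)}$, let $\widehat v_j$ be any limit point, and deflate:

$$\widehat\lambda_j=\widehat v_j'S_j\widehat v_j,\qquad S_{j+1}=S_j-\widehat\lambda_j\widehat v_j\widehat v_j'.$$

Here $\widehat\lambda_j$ is the least squares coefficient of $S_j$ on $\widehat v_j\widehat v_j'$. Limit points exist by compactness, so convergence of the iterates need not be assumed.

Put $L=\sum_{j\le r}\widehat\lambda_j\widehat v_j\widehat v_j'$ and $R=S-L$. The estimator of KS is

$$\widehat S=L+R^\tau,\qquad R^\tau_{ij}=\begin{cases}R_{ij},& i=j\ \text{ or }\ |R_{ij}|\ge T_{ij},\\ 0,&\text{otherwise,}\end{cases} \tag{5}$$

with thresholds $T_{ij}=\tau\sqrt{R_{ii}R_{jj}}$.

Each stage has a deterministic guarantee.

**Theorem 1** (Sparse recovery). *Let $A=\ell uu'+B+W$, where $u$ is an $s$-sparse unit vector, $B$ is positive semidefinite with $Bu=0$ and $\|B\|\le b<\ell$, and $W$ is symmetric. Let $\theta\in(0,1)$ satisfy*

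$$g:=\theta(\ell-b)-\kappa b>0,\qquad 2\rho(W)\le g\sqrt{1-\theta^2}.$$

*If $x_0$ is a $k$-sparse unit vector with $|u'x_0|\ge\theta$, then the iterates (4) are well defined, and $\alpha_t=\angle(x_t,u)$ satisfies*

$$\tan\alpha_t\le\Big(1-\frac{g}{\theta\ell}\Big)^t\tan\alpha_0+\frac{2\rho(W)}{\theta g}. \tag{6}$$

**Corollary 1.1.** *In the setting of Theorem 1, every limit point $v$ of the iterates satisfies*

$$\|(v'Av)\,vv'-\ell uu'\|_F\le\frac{7\ell}{\theta g}\,\rho(W).$$

*Proof.* See Appendix A.2 for both statements. □

**Theorem 2** (Thresholding). *Let $L$ be any symmetric matrix and $R=S-L$. Define $\widehat S$ by (5), with any thresholds satisfying $2\|E\|_{\max}\le T_{ij}\le T$. Then*

$$\|\widehat S-\Sigma\|\le\|L-\Sigma_s\|_F+m(2T)^{1-q}+\|E\|_{\max}.$$

*Proof.* See Appendix A.3. □

Together they give the main result. Part (i) is Theorem 3 of KS.

**Theorem 3.** *Under Assumptions 1–3 there is a constant $C$ such that, with probability tending to one,*

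$$\|\widehat S-\Sigma\|\le C\rho(E)+m(4\ell_1\tau)^{1-q}\qquad\text{for every }\tau\ge4\|E\|_{\max}/c_0. \tag{7}$$

*In particular, let $q=0$, and let $\tau$ be large enough to meet this lower bound with probability tending to one.*

*(i) If $\tau=O_{\mathbb P}(\omega)$, then $\|\widehat S-\Sigma\|=O_{\mathbb P}\big(m\sqrt{s\log p/n}\big)$.*

*(ii) If $\tau=O_{\mathbb P}(\epsilon)$, then $\|\widehat S-\Sigma\|=O_{\mathbb P}\big((m+\sqrt s)\sqrt{\log p/n}\big)$.*

*The same rates hold for $\|R^\tau-\Sigma_e\|$.*

*Proof.* See Appendix A.4. □

*Remark.* The proof in KS calibrates the threshold as $\tau=M\omega$ with $M$ large. By Assumption 2, increasing $M$ makes the asymptotic probability of violating the lower bound in (7) as small as desired. In the models of Appendix A.5, one fixed $M$ makes it tend to zero, even for $\tau=M\epsilon$.

*Remark.* The second stage uses only $\|L-\Sigma_s\|_F=O_{\mathbb P}(\omega)$. The rates therefore persist if $L$ is formed with any other weights within $O_{\mathbb P}(\omega)$ of the $\ell_j$, such as the root-$n$ consistent weights postulated by KS.

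### 3.2 Role of the Assumptions

Three of our hypotheses are used in the proof in KS but do not appear in their statement. The examples below show that none of the three can simply be dropped. They play no part in the proof of Theorem 3. In each, $r=1$, $q=0$, $m\le3$ and $\tau=M\omega$.

**Example (eigengap).** Let $a=(1,1,0)'$ and $h=(1,-1,3)'$, and let $\mathbf 1\in\mathbb R^N$ be the vector of ones. Take Gaussian data with

$$\Sigma=\tfrac8N\,aa'\otimes\mathbf 1\mathbf 1'+hh'\otimes I_N,\qquad p=3N,\qquad n=\lceil N^{5/2}\log p\rceil,\qquad k=s=2N.$$

Then $\ell_1=16$, $\ell_2=11$, $\epsilon\sim N^{-5/4}$, $\omega\asymp N^{-3/4}$ and $\|E\|=\rho(E)$. Start from $x_0=(1,0,1)'\otimes\mathbf 1/\sqrt{2N}$. Its overlap with $u_1$ is $1/2$, and

$$\Sigma x_0=(12,4,12)'\otimes\mathbf 1/\sqrt{2N}.$$

Let $F$ be the support of $x_0$. The submatrix $\Sigma_{FF}$ has leading eigenvector $x_0$ with eigenvalue $12$, and its other eigenvalues are $10$, $6$ and $0$. By the Davis–Kahan theorem, the sine of the angle between the leading eigenvectors of $S_{FF}$ and $\Sigma_{FF}$ is at most $2\|E\|$ divided by the population eigengap (Yu et al. [2015]). Ordinary power iterates for $S_{FF}$ never move away from its leading eigenvector, so they stay uniformly within $O_{\mathbb P}(\omega)$ of $x_0$.

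For all these iterates $x$, we have $\|Sx-\Sigma x_0\|=o_{\mathbb P}(N^{-1/2})$. With probability tending to one, (4) thus selects $F$ at every step, and $L$ vanishes on the middle block. In that block the diagonal of $S$ tends to one, while the off-diagonal entries are $8/N+O_{\mathbb P}(\epsilon)$ and are all dropped. Hence $\|\widehat S-\Sigma\|\ge8-o_{\mathbb P}(1)$. Rescaling the data gives the same failure with an arbitrarily large eigengap.

**Example (variances).** Take Gaussian data with $\Sigma=\operatorname{diag}(4,1,\dots,1)$, $p=n$ and $k=s=1$, and start from $u_1$. Here $\{\Sigma_e\}_{11}=0$. With probability tending to one, $\widehat v_1=u_1$ and $R_{11}=0$, so the whole first row is retained. Then $\|\widehat S-\Sigma\|^2\ge\sum_{j>1}S_{1j}^2$, which tends to $4$ in probability.

**Example (submatrix norm).** In the first example, replace $8$ by $50$ and start from $u_1$, so that (3) holds with $\theta_1=1/2$. Put $\eta=s\epsilon\to0$. Draw each observation from $\mathcal N(0,\Sigma-\eta u_1u_1')$ and independently add $\pm n\sqrt\eta\,u_1$, each sign having probability $1/(2n^2)$. The population covariance is $\Sigma$, yet with probability at least $1-1/n$ nothing is added to any observation.

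Since $\|\eta u_1u_1'\|_{\max}=\epsilon$, we still have $\|E\|_{\max}=O_{\mathbb P}(\epsilon)$. However, Theorem 3 applied to the Gaussian sample places $\widehat S$ within $O_{\mathbb P}(\omega)$ of $\Sigma-\eta u_1u_1'$. The error is therefore of order $\eta=\sqrt s\,\omega$, contradicting (1).

## 4 Concluding Remarks

The rate of the doubly sparse estimator follows from one inequality for a truncated power step and one for a thresholded entry. The two stages interact only through the Frobenius error of the low-rank fit, which is why their costs add. Any other first stage of the same accuracy can be used in Theorem 2. As in KS, the rank and suitable starting vectors are taken as given, and finding them is a separate problem.

## Appendix

### A.1 Useful Lemma

**Lemma 1.** *Let $A=\ell uu'+B+W$ have the form in Theorem 1, and write $\rho=\rho(W)$. Let $x$ be a $k$-sparse unit vector with $y=Ax\ne0$, and let $z=y_F/\|y_F\|$ be the next iterate. Then $\alpha=\angle(x,u)$ and $\beta=\angle(z,u)$ satisfy*

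$$\ell\cos\alpha\,\sin\beta\le b\sin\alpha\,(\cos\beta+\kappa)+2\rho. \tag{8}$$

*Proof.* Let $U$ be the support of $u$. Since $B$ is symmetric, $Bu=0$, and $F\cup U\cup\operatorname{supp}x$ has at most $2k+s$ elements,

$$\|Bx\|\le b\sin\alpha,\qquad |z'Bx|\le b\sin\alpha\sin\beta,\qquad \|(Wx)_{F\cup U}\|\le\rho.$$

Put $P=U\setminus F$, $Q=F\setminus U$ and $d=|F\cap U|$. Then $|P|\le s-d\le\kappa^2(k-d)=\kappa^2|Q|$. No entry of $y$ on $P$ exceeds an entry on $Q$ in absolute value, and $u$ vanishes on $Q$. Hence

$$\|y_P\|\le\kappa\|y_Q\|=\kappa\|(Bx+Wx)_Q\|\le\kappa(b\sin\alpha+\rho).$$

Now let $w=u-(u'z)z$. It is supported on $F\cup U=F\cup P$ and is orthogonal to $y_F$. Also $\|w\|=\sin\beta$ and $w'u=\sin^2\beta$. Evaluating $w'y$ once by coordinates and once from $y=Ax$ gives

$$w'y_P=w'y=\ell(u'x)\sin^2\beta-(u'z)\,z'Bx+w'Wx.$$

By Cauchy–Schwarz and the bounds above,

$$\ell\cos\alpha\sin^2\beta\le\sin\beta\,\big[\kappa(b\sin\alpha+\rho)+b\sin\alpha\cos\beta+\rho\big].$$

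Divide by $\sin\beta$ and use $\kappa\le1$. If $\sin\beta=0$, then (8) is trivial. □

### A.2 Proof of Theorem 1 and Corollary 1.1

*Proof.* Write $\rho=\rho(W)$, and suppose that $\cos\alpha_t\ge\theta$. Since $2\rho\le g\le\theta\ell$, we have $|u'Ax_t|\ge\theta\ell-\rho>0$, so $x_{t+1}$ is defined.

If $\cos\alpha_{t+1}<\theta$, then $\sin\alpha_t\le\sqrt{1-\theta^2}<\sin\alpha_{t+1}$, and (8) gives

$$\ell\theta\sqrt{1-\theta^2}<b(\theta+\kappa)\sqrt{1-\theta^2}+2\rho.$$

This says $g\sqrt{1-\theta^2}<2\rho$, contrary to hypothesis. By induction, $\cos\alpha_t\ge\theta$ for all $t$. Dividing (8) by $\ell\cos\alpha_t\cos\alpha_{t+1}$ now yields

$$\tan\alpha_{t+1}\le\frac b\ell\Big(1+\frac\kappa\theta\Big)\tan\alpha_t+\frac{2\rho}{\ell\theta^2}=\Big(1-\frac g{\theta\ell}\Big)\tan\alpha_t+\frac{2\rho}{\ell\theta^2}.$$

Summing the geometric series proves (6).

A limit point $v$ is a $k$-sparse unit vector, and by (6) its angle $\alpha$ with $u$ satisfies $\sin\alpha\le2\rho/(\theta g)$. We have $v'Av=\ell\cos^2\alpha+v'Bv+v'Wv$ with $0\le v'Bv\le\ell\sin^2\alpha$, so $|v'Av-\ell|\le\ell\sin^2\alpha+\rho$. Expanding the square gives $\|vv'-uu'\|_F^2=2-2(u'v)^2=2\sin^2\alpha$. Thus

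$$\|(v'Av)vv'-\ell uu'\|_F\le|v'Av-\ell|+\sqrt2\,\ell\sin\alpha\le\rho+3\ell\sin\alpha\le\frac{7\ell}{\theta g}\rho.\qquad\square$$

### A.3 Proof of Theorem 2

*Proof.* Put $D=\Sigma_s-L$ and $G=\Sigma-L=D+\Sigma_e$, so that $R=G+E$. Fix $i\ne j$.

- If $R_{ij}$ is retained, then $\{\widehat S-\Sigma\}_{ij}=E_{ij}$, and $|G_{ij}|\ge T_{ij}-|E_{ij}|\ge|E_{ij}|$.
- If $R_{ij}$ is dropped, then $\{\widehat S-\Sigma\}_{ij}=-G_{ij}$, and $|G_{ij}|\le T_{ij}+|E_{ij}|\le2T$.

In both cases the absolute error is at most $\min(|G_{ij}|,2T)$. On the diagonal the error is $E_{ii}$. So, for all $i$ and $j$,

$$|\{\widehat S-\Sigma\}_{ij}|\le|D_{ij}|+(2T)^{1-q}|\{\Sigma_e\}_{ij}|^q+\|E\|_{\max}\,\mathbb 1(i=j).$$

Replacing the entries of a matrix by upper bounds on their absolute values cannot decrease its spectral norm. The first matrix on the right has norm at most $\|D\|_F$. The second is symmetric, so its norm is at most its largest row sum, $m(2T)^{1-q}$. The third has norm $\|E\|_{\max}$. □

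### A.4 Proof of Theorem 3

*Proof.* Let $D_j=\sum_{i\le j}(\ell_iu_iu_i'-\widehat\lambda_i\widehat v_i\widehat v_i')$ and $d_j=\rho(E)+\|D_j\|_F$, with $D_0=0$. Then

$$S_j=\ell_ju_ju_j'+\sum_{i>j}\ell_iu_iu_i'+(E+D_{j-1}).$$

This has the form in Theorem 1, with $b=\ell_{j+1}$, $W=E+D_{j-1}$ and $\rho(W)\le d_{j-1}$.

Choose a constant $K\ge\max_j7\ell_j/(\theta_jg_j)$ and put $C=(1+K)^r$. Since $\rho(E)=o_{\mathbb P}(1)$, the event

$$2C\rho(E)\le\min\Big\{c_0,\ \min_{j\le r}g_j\sqrt{1-\theta_j^2}\Big\}$$

has probability tending to one. On this event, Corollary 1.1 applies successively for $j=1,\dots,r$ and gives $d_j\le(1+K)d_{j-1}\le(1+K)^j\rho(E)$. In particular,

$$\|E\|_{\max}+\|L-\Sigma_s\|_F\le d_r\le C\rho(E)\le c_0/2.$$

Since $R=\Sigma_e+D_r+E$ and $c_0\le\{\Sigma_e\}_{ii}\le\ell_1$, every $R_{ii}$ lies in $[c_0/2,\,2\ell_1]$. For $\tau\ge4\|E\|_{\max}/c_0$, it follows that $2\|E\|_{\max}\le T_{ij}\le2\ell_1\tau$. Theorem 2 now gives (7).

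Parts (i) and (ii) follow because $\rho(E)=O_{\mathbb P}(\omega)$, and $m\ge1$ when $q=0$. The last assertion follows from $R^\tau-\Sigma_e=(\widehat S-\Sigma)+D_r$. □

### A.5 Checking Assumption 2

This is the standard net argument; see Vershynin [2018], Sections 2.8, 4.2 and 4.4. Suppose that, for some constant $c>0$ and every unit vector $a$,

$$\mathbb P(|a'Ea|>\delta)\le2e^{-cn\delta^2},\qquad0<\delta\le1.$$

This holds if $E$ has independent $\mathcal N(0,\sigma^2/n)$ entries on and above the diagonal, since $a'Ea$ is then Gaussian with variance at most $2\sigma^2/n$. By Bernstein's inequality, it also holds for i.i.d. observations with bounded sub-Gaussian norm.

The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. A union bound gives

$$\mathbb P\Big(\max_{|J|\le d}\|E_{JJ}\|>2\delta\Big)\le2(9p)^de^{-cn\delta^2}.$$

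Take $\delta$ to be a large multiple of $\sqrt{d\log p/n}$, first with $d=2$ and then with $d=2k+s$. If $k=O(s)$ and $\omega\to0$, we obtain $\|E\|_{\max}\le C'\epsilon$ and $\rho(E)\le C'\omega$ for a constant $C'$, with probability tending to one.

KS use submatrices of order $k$ rather than $2k+s$. This changes only a constant. For $k\ge2$, split the at most $3k$ indices into at most nine groups of size at most $\lfloor k/2\rfloor$. Each resulting block lies inside a principal submatrix of order $k$, so $\rho(E)\le9\max_{|J|\le k}\|E_{JJ}\|$. For $k=1$, we have $\rho(E)\le3\|E\|_{\max}$.
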